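# The worst-case finite-blocklength loss in compound classical-quantum channel coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an additive constant, how far the best rate at blocklength $n$ can lie below the capacity of a compound classical-quantum channel. For output dimension $d$, at most $k$ input letters with $d\le k\le e^n$, and worst-case average error probability $\varepsilon\in(0,1)$, the largest possible loss is
$$\log\max\{d/n^{3/8},\ (d^3/n)^{1/4},\ 1\}+O(1),$$
where the constant depends only on $\varepsilon$. If $d\le k\le e^{o(n)}$, the largest loss tends to zero if and only if $d=o(n^{1/3})$. The lower bound comes from channels whose outputs have two different ranks. It is attained, up to the constant, by codes in which each codeword uses its own random sample of letters, repeated with two different multiplicities.

## I. Introduction

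A compound classical-quantum channel is a set $\mathcal W$ of maps from an alphabet $\mathcal X$ to the states on $\mathbb C^d$. An unknown member of the set is used $n$ times, and the code has to work for every member. The capacity is
$$C(\mathcal W)=\sup_p\inf_{W\in\mathcal W}\chi(W,p),$$
where $\chi$ is the Holevo quantity [1]–[3]. Mosonyi [4, Section IV-C] gave a short achievability proof, by applying a single-shot bound to the average over a finite net of channels. That proof shows that a compound channel takes hardly more work to analyse than a single channel. Here we ask how much longer its codes have to be.

For $k$ input letters, the net in [4] has real dimension of order $kd^2$, which costs a term of order at least $kd^2(\log n)/n$ in the rate. The prefactors in the bounds for Hayashi's universal code [3] have the same effect. For $k\ge d$, these bounds therefore give no information when $n\ll d^3$.

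Later work has examined the cost of not knowing the channel when $k$ and $d$ are fixed. Polyanskiy [5] found the dispersion of classical compound channels under regularity assumptions. Watanabe, Hayashi, Matsuura and Cheng [6] showed that universality can lower the error exponent of a classical-quantum channel. These results do not determine the dependence on the dimension.

Let $R_\varepsilon(\mathcal W,n)$ be the largest rate of a length-$n$ code whose average error probability is at most $\varepsilon$ for every $W\in\mathcal W$. Define the *worst-case loss*
$$\Gamma_\varepsilon(n,k,d):=\sup_{\mathcal W}\big[C(\mathcal W)-R_\varepsilon(\mathcal W,n)\big],$$
where the supremum is over compound channels with at most $k$ input letters and output space $\mathbb C^d$. Our main result, Theorem IV.5, is that for $d\le k\le e^n$,
$$\Gamma_\varepsilon(n,k,d)=L(n,d)+O_\varepsilon(1),\qquad
L(n,d):=\begin{cases}\log d-\frac38\log n,& n\le d^2,\\[2pt] \frac14\log(d^3/n),& d^2\le n\le d^3,\\[2pt] 0,& n\ge d^3.\end{cases}\tag{1}$$
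In this range, (1) is the best possible finite-blocklength form of the coding theorem of [4] in terms of $n$, $k$ and $d$, up to a constant. For instance, at $n=d^2$ there is a compound channel of capacity at least $\frac34\log d-O(1)$ on which no code beats the rate $\frac12\log d+O(1)$. Theorem IV.6 shows that $d^3$ is also the threshold for vanishing loss when $d\le k\le e^{o(n)}$. We do not determine the constant in (1), and we do not treat $k<d$.

The proof has three steps.

1. We estimate how much $t$ copies of a state reveal when its eigenbasis is unknown. An eigenvalue $y$ contributes $\log\max\{1,\min\{dy,ty^2\}\}$ per copy, in place of $\log(dy)$. The error is $O(1)$ per copy, uniformly in $t$, $d$ and the state.
2. A letter repeated $t$ times in a word of length $n$ also contributes at most $\log(n/t)$ per use. We prove an achievability bound and a converse in terms of the smaller of these two quantities.
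3. This leaves a game in which the encoder chooses the multiplicities and the channel chooses the eigenvalues. We give optimal strategies for both sides, each supported on two points.

The decoder is essentially that of [3]. For flat states of rank $r$, the two scales in step 1 are familiar: $t\sim r^2$ from the quantum collision problem and spectrum testing [7], [8], and $t\sim rd$ from tomography [9]. The additional ingredients here are the uniform estimates for arbitrary spectra, the choice of codewords, and the matching converse.

Section II collects notation and standard facts. Section III proves the estimates for step 1 and an inequality for sums of states. Section IV contains the coding theorems.

## II. Preliminaries

Throughout, $\mathcal H=\mathbb C^d$ with $d\ge2$, alphabets are finite, logarithms are natural, and $\log_+:=\max\{\log,0\}$. The error level $\varepsilon\in(0,1)$ is fixed. The letter $c$ denotes a constant that may change from line to line. It depends only on $\varepsilon$, or only on $\eta$ in statements with a free parameter $\eta$.

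We write $\{X\ge a\}$ for a spectral projection of a self-adjoint operator $X$. The probability of $X\ge a$ in a state $\rho$ means $\operatorname{Tr}\rho\{X\ge a\}$. Commuting operators have a joint distribution, so the union bound applies to them.

Put $J(\rho):=\operatorname{Tr}\rho\log(d\rho)$ and $W(p):=\sum_xp(x)W(x)$. Then
$$\chi(W,p)=\sum_xp(x)J(W(x))-J(W(p)).\tag{2}$$
A code of length $n$ consists of $M$ words in $\mathcal X^n$ and a POVM $(\Lambda_j)_{j=1}^M$ on $\mathcal H^{\otimes n}$. Its rate is $\frac1n\log M$. Its error probability on $W$, averaged over the messages, is denoted by $p_e(W)$.

**Lemma II.1** (Hayashi–Nagaoka [10]). For any projections $T_1,\dots,T_M$ there is a POVM with $I-\Lambda_j\le2(I-T_j)+4\sum_{l\ne j}T_l$ for all $j$.

**Lemma II.2** ([4, Lemma II.2]). Let $|\mathcal X|\le k$ and $\delta>0$. Every $\mathcal W$ has a subset of size at most $(1+2/\delta)^{kd^2}$ that is a $\delta$-net of $\mathcal W$ for the distance $\max_x\|W(x)-W'(x)\|_1$.

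We use the Schur–Weyl decomposition $\mathcal H^{\otimes t}=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal V_\lambda$, where $\lambda$ runs over the Young diagrams with $t$ boxes and at most $d$ rows. Let $P_\lambda$ be the projection onto the summand $\lambda$, and let $H_\lambda$ be the product of the hook lengths. The following facts are standard [11].

* The dimensions are $\dim\mathcal V_\lambda=t!/H_\lambda$ and $\dim\mathcal U_\lambda=H_\lambda^{-1}\prod_{(i,j)\in\lambda}(d+j-i)$. Moreover, $H_\lambda^2\ge t!$ and $\sum_\lambda(\dim\mathcal U_\lambda)^2=g_t:=\binom{t+d^2-1}{t}$.
* If $X\ge0$ has eigenvalues $y_1\ge\dots\ge y_d$, then $X^{\otimes t}$ acts on the summand $\lambda$ as $X_\lambda\otimes I$, with $\|X_\lambda\|=\prod_iy_i^{\lambda_i}$.
* The algebra $\mathcal A_t$ spanned by the permutations of the tensor factors is the commutant of the unitaries $U^{\otimes t}$. Its centre is spanned by the $P_\lambda$.

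Define
$$\Omega_t:=\sum_\lambda\frac{d^t}{\operatorname{Tr}P_\lambda}P_\lambda,\qquad \mathcal T(X):=\int U^{\otimes t}X(U^*)^{\otimes t}\,dU,$$
where $dU$ is the Haar measure. Up to normalization, $\Omega_t$ is the universal state of [3]. Counting diagrams gives
$$d^{-t}\operatorname{Tr}\Omega_t\le\min\{2^t,g_t\}.\tag{3}$$

## III. Dimension-uniform estimates

For $t\ge1$, $y\ge0$ and an operator $X\ge0$, let
$$h_t(y):=\max\{1,\min\{dy,ty^2\}\},\qquad\psi_t:=\log h_t,\qquad J_t(X):=\operatorname{Tr}X\psi_t(X).$$
The function $\psi_t$ is continuous, piecewise smooth, and zero near $0$. It satisfies
$$0\le y\psi_t'(y)\le2,\qquad\text{and}\qquad 0\le\psi_t\le\log t\ \text{ on }[0,1].\tag{4}$$

### A. Two bounds for tensor powers

**Lemma III.1.** For every state $\rho$ and every $t\in\mathbb N$,
$$(d\rho)^{\otimes t}\le g_t\Omega_t\qquad\text{and}\qquad h_t(\rho)^{\otimes t}\le e^{4t}\Omega_t.$$

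*Proof.* Each eigenvalue of $\rho^{\otimes t}$ on the summand $\lambda$ has multiplicity at least $\dim\mathcal V_\lambda$. It is therefore at most $1/\dim\mathcal V_\lambda\le g_t/\operatorname{Tr}P_\lambda$, which is the first inequality.

If $t\ge d^2$, then $g_t\le4^t$. The second inequality follows from the first, since $h_t(\rho)\le2d\sigma$ for the state $\sigma=(\rho+I/d)/2$.

Now let $t<d^2$, and let $y_1\ge\dots\ge y_d$ be the eigenvalues of $\rho$. For $\lambda_i>0$, (4) gives
$$\psi_t(y_i)\le\psi_t(\lambda_i/t)+2\log_+(ty_i/\lambda_i)\le\psi_t(\lambda_i/t)+ty_i/\lambda_i.$$
Hence
$$\|h_t(\rho)^{\otimes t}P_\lambda\|\le e^t\prod_ih_t(\lambda_i/t)^{\lambda_i}=e^t\prod_i\left(\frac{\max\{1,\lambda_i^2/t\}}{\max\{1,\lambda_i/d\}}\right)^{\lambda_i},\tag{5}$$
where the equality uses $t<d^2$. The dimension formulas give
$$d^{-t}\operatorname{Tr}P_\lambda=\frac{t!}{H_\lambda^2}\prod_{(i,j)\in\lambda}\Big(1+\frac{j-i}d\Big)\le\frac{2^t\,t!}{H_\lambda^2}\prod_i\max\{1,\lambda_i/d\}^{\lambda_i}.\tag{6}$$

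Call row $i$ long if $\lambda_i^2>t$, and let $\nu$ be the diagram formed by the other rows. The hooks in a long row have product at least $\lambda_i!\ge(\lambda_i/e)^{\lambda_i}$. The remaining hooks have product $H_\nu\ge\sqrt{|\nu|!}$. Since $t!/|\nu|!\le t^{t-|\nu|}$, we get
$$\frac{t!}{H_\lambda^2}\le e^{2t}\prod_i\max\{1,\lambda_i^2/t\}^{-\lambda_i}.\tag{7}$$
By (5)–(7), $\|h_t(\rho)^{\otimes t}P_\lambda\|\,d^{-t}\operatorname{Tr}P_\lambda\le(2e^3)^t\le e^{4t}$ for every $\lambda$. ∎

The next lemma provides the opposite bound. Its proof uses the classical comparison of Haar and Gaussian matrices [12].

**Lemma III.2.** For a state $\rho$, let $z_t(\rho):=\rho\,h_t(\rho)^{-1/2}$. Then
$$d^t\operatorname{Tr}\big[\mathcal T\big(z_t(\rho)^{\otimes t}\big)^2\big]\le9^t.$$

*Proof.* For $K,K'\ge0$, put
$$[K,K']:=\Big(\int(d\operatorname{Tr}KUK'U^*)^t\,dU\Big)^{1/t}=\big(d^t\operatorname{Tr}\mathcal T(K^{\otimes t})\mathcal T(K'^{\otimes t})\big)^{1/t}.$$
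By the first expression, this is monotone and subadditive in each argument. By the second and the Cauchy–Schwarz inequality, $[K,K']^2\le[K,K][K',K']$.

We have $z_t(\rho)\le X+X'$, where $X:=\min\{\rho,t^{-1/2}\}$ and $X':=(\rho/d)^{1/2}$. Also, $[X',X']\le d\operatorname{Tr}X'^2=1$. It thus suffices to prove $[X,X]\le4$.

Let $G$ be a $d\times d$ matrix of independent standard complex Gaussians. In the polar decomposition $G=U|G|$, the factor $U$ is Haar distributed and independent of $|G|$, and $\mathbb E|G|=\kappa I$ for some $\kappa>0$. A uniformly chosen singular value of $G$ has first, second and fourth moments $\kappa$, $d$ and $2d^2$. Hölder's inequality gives $\kappa^2\ge d/2$.

Let $Y:=\operatorname{Tr}XGXG^*$. The function $Y^t$ is convex in $G$, so Jensen's inequality, conditionally on $U$, gives $[X,X]^t\le2^t\,\mathbb EY^t$. The eigenvalues $a_i$ of $X$ satisfy $ta_ia_j\le1$ and $\sum_{i,j}a_ia_j\le1$. Using $Y\le e^{Y/2}$, and $(1-v/2)^{-1}\le2^v$ for $v\in[0,1]$, we obtain
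$$\mathbb EY^t\le\mathbb Ee^{tY/2}=\prod_{i,j}(1-ta_ia_j/2)^{-1}\le2^t.\qquad∎$$

### B. The distribution of $\Omega_n$ in a product state

**Proposition III.3.** Let $\eta\in(0,1)$, and let $\sigma_1,\dots,\sigma_n$ be states with average $\sigma$. In the state $\Xi=\sigma_1\otimes\dots\otimes\sigma_n$, with probability at least $1-\eta$,
$$\big|\tfrac1n\log\Omega_n-J_n(\sigma)\big|\le c.$$

*Proof.* Write $a:=J_n(\sigma)$ and $Z:=\log h_n(\sigma)^{\otimes n}$. In the state $\Xi$, the observable $Z$ is a sum of $n$ independent variables in $[0,\log n]$. It has mean $na$ and variance at most $n^2$. For $b>0$, the projection $E:=\{|Z-na|\le bn\}$ thus has probability at least $1-b^{-2}$. Since $Z$ commutes with $\Omega_n$, Lemma III.1 gives $\log\Omega_n\ge n(a-b-4)$ on the range of $E$.

For the upper tail, let $Q:=\{\Omega_n>v\}$. By (3), $d^{-n}\operatorname{Tr}Q\le2^n/v$. The projection $EQ$ is permutation invariant. The expansion of $\sigma^{\otimes n}$ contains all $n!$ permutations of $\Xi$, each with weight $n^{-n}$. Finally, $\sigma^{\otimes n}=e^{Z/2}z_n(\sigma)^{\otimes n}$. These facts give
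$$\operatorname{Tr}\Xi EQ\le e^n\operatorname{Tr}\sigma^{\otimes n}EQ\le e^{n+n(a+b)/2}\operatorname{Tr}z_n(\sigma)^{\otimes n}Q.$$
Since $\mathcal T(Q)=Q$, Lemma III.2 and the Cauchy–Schwarz inequality bound the last trace by $(18^n/v)^{1/2}$. For $v=e^{n(a+3b+5)}$ we get $\operatorname{Tr}\Xi EQ\le e^{-b}$. It remains to choose $b$ with $b^{-2}+e^{-b}\le\eta$. ∎

### C. Sums of states

Part (i) below is a case of Rotfel'd's inequality, which is also the basic tool of [4]. Part (ii) is a Rosenthal-type converse to it. For our purpose it is essential that no multiplicative constant is lost.

**Lemma III.4.** Let $w_1,\dots,w_m>0$ sum to $1$. For states $\rho_1,\dots,\rho_m$, put
$$\hat\rho:=\sum_aw_a\rho_a,\qquad\Delta:=J_n(\hat\rho)-\sum_aJ_n(w_a\rho_a).$$

(i) We always have $\Delta\ge-2$.

(ii) If the $\rho_a$ are i.i.d. random states with mean $\bar\rho$, and $\eta\in(0,1)$, then $\Delta\le J_n(\bar\rho)+c$ with probability at least $1-\eta$.

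*Proof.* Define the convex function
$$F(y):=\int_0^y\psi_n(v)\,dv=\int_0^\infty(y-v)_+\,\psi_n'(v)\,dv.$$
By (4), $y\psi_n(y)-2y\le F(y)\le y\psi_n(y)$. Put $X_a:=w_a\rho_a$ and $\Delta':=\operatorname{Tr}F(\hat\rho)-\sum_a\operatorname{Tr}F(X_a)$. Then $|\Delta-\Delta'|\le2$. We will use the formula
$$\operatorname{Tr}(X-v)_+=\max_{0\le E\le I}\operatorname{Tr}E(X-v).\tag{8}$$

(i) Let $E$ project onto the span of the ranges of the projections $\{X_a>v\}$. Then (8) gives $\operatorname{Tr}(\sum_aX_a-v)_+\ge\sum_a\operatorname{Tr}(X_a-v)_+$. Hence $\operatorname{Tr}F$ is superadditive on positive operators, and $\Delta'\ge0$.

(ii) We first bound the mean of $\Delta'$. Fix $v>0$, and put
$$X_a':=X_a\{X_a\le v\},\qquad Y:=\sum_aX_a',\qquad\Pi:=\{\bar\rho\le v\}.$$
By (8), adding a positive operator to $X$ increases $\operatorname{Tr}(X-v)_+$ by at most the trace of that operator. Apply this to
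$$\hat\rho=Y^{1/2}\Pi Y^{1/2}+Y^{1/2}(I-\Pi)Y^{1/2}+\sum_a(X_a-X_a').$$
Since $(y-v)_+\le y^2/v$, we get
$$\operatorname{Tr}(\hat\rho-v)_+\le\frac{\operatorname{Tr}(\Pi Y\Pi)^2}v+\operatorname{Tr}Y(I-\Pi)+\sum_a\operatorname{Tr}(X_a-X_a').$$
Independence and $0\le\mathbb EY\le\bar\rho$ imply
$$\mathbb E\operatorname{Tr}(\Pi Y\Pi)^2\le\operatorname{Tr}\bar\rho^2\Pi+\sum_a\mathbb E\operatorname{Tr}X_a'^2.$$
Therefore
$$\mathbb E\operatorname{Tr}(\hat\rho-v)_+\le\operatorname{Tr}\bar\rho\min\{1,\bar\rho/v\}+\sum_a\mathbb E\operatorname{Tr}X_a\min\{1,X_a/v\}.$$
By (4), $\int_0^\infty\min\{1,y/v\}\psi_n'(v)\,dv\le\psi_n(y)+2$. Integrating the last display against $\psi_n'(v)\,dv$, and subtracting $\sum_a\mathbb E\operatorname{Tr}F(X_a)$, gives $\mathbb E\Delta'\le J_n(\bar\rho)+6$.

Next we bound the variance. By (4), $wF(y/w)\le F(y)+2y\log(1/w)$ for $0<w\le1$. Together with the convexity and superadditivity of $\operatorname{Tr}F$, this yields
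$$0\le\operatorname{Tr}F(\hat\rho)-\operatorname{Tr}F(X_a)-\operatorname{Tr}F(\hat\rho-X_a)\le2H_2(w_a)\le4\sqrt{w_a},$$
where $H_2$ is the binary entropy. Thus changing $\rho_a$ alone changes $\Delta'$ by at most $4\sqrt{w_a}$. The Efron–Stein inequality gives $\operatorname{Var}\Delta'\le4$, and Chebyshev's inequality finishes the proof. ∎

## IV. Coding theorems

Fix the blocklength $n$. For real $t\in[1,n]$, define
$$f_t(y):=\log\min\{h_t(y),\,n/t\}=\psi_t(y)-\psi_n(ty/n).$$
The equality holds because $h_n(ty/n)=\max\{1,\frac tn\min\{dy,ty^2\}\}$.

Let $\mathbf t=(t_1,\dots,t_m)$ be positive integers with sum $n$. Put $w_a:=t_a/n$ and $\Omega_{\mathbf t}:=\bigotimes_a\Omega_{t_a}$. This operator belongs to $\mathcal A_n$, so it commutes with $\Omega_n$. For states $\rho_1,\dots,\rho_m$ we write $\hat\rho:=\sum_aw_a\rho_a$ and
$$\Xi:=\bigotimes_a\rho_a^{\otimes t_a},\quad Z:=\log\bigotimes_ah_{t_a}(\rho_a)^{\otimes t_a},\quad A:=\sum_aw_aJ_{t_a}(\rho_a),\quad B:=\sum_aJ_n(w_a\rho_a).\tag{9}$$
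Two observations will be used for both achievability and the converse.

**(a)** In the state $\Xi$, the observable $Z$ has mean $nA$ and variance at most $n\log^2n\le n^2$. It commutes with $\Xi$ and with $\Omega_{\mathbf t}$.

**(b)** We have $A-B=\sum_aw_a\operatorname{Tr}\rho_af_{t_a}(\rho_a)$, and the $a$-th term lies in $[0,w_a\log(1/w_a)]$. If the $\rho_a$ are independent random states, then $\operatorname{Var}(A-B)\le\sum_aw_a^2\log^2w_a\le1$.

### A. Achievability

Given $\mathbf t$ and an input distribution $p$, a random codeword is generated as follows. Draw letters $x_1,\dots,x_m$ independently from $p$, repeat $x_a$ exactly $t_a$ times, and permute the $n$ positions uniformly at random. The decoder will use only the permutations.

The next lemma turns this into one deterministic code for all of $\mathcal W$. It combines the net of [4] with a martingale selection argument of the kind used by Csiszár and Narayan [13].

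**Lemma IV.1.** Let $|\mathcal X|\le k$, $\eta:=\varepsilon/13$, $\gamma\in\mathbb R$ and $T:=\{\Omega_{\mathbf t}-e^{n\gamma}\Omega_n\ge0\}$. Suppose that $\mathbb E\operatorname{Tr}\Xi(I-T)\le\eta$ for every $W\in\mathcal W$, where $\rho_a=W(x_a)$. Then
$$nR_\varepsilon(\mathcal W,n)\ge n\gamma-\log(d^{-n}\operatorname{Tr}\Omega_{\mathbf t})-\log(kd^2n)-c.$$

*Proof.* Put $\theta:=e^{-n\gamma}d^{-n}\operatorname{Tr}\Omega_{\mathbf t}$. The average $\bar T$ of all permuted copies of $T$ is central in $\mathcal A_n$, so $\bar T=\sum_\lambda\theta_\lambda P_\lambda$ with $\theta_\lambda\ge0$. Moreover,
$$\sum_\lambda\theta_\lambda=d^{-n}\operatorname{Tr}\bar T\Omega_n=d^{-n}\operatorname{Tr}T\Omega_n\le\theta.$$
Thus $\bar T\le\theta I$.

Let $M:=\lfloor\eta/\theta\rfloor$ and $N:=(1+2n/\eta)^{kd^2}$. If $M\le\eta^{-2}\log N$, then $1/\theta\le c\,kd^2n$, and the claim follows from $R_\varepsilon\ge0$.

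Otherwise, draw $M$ independent codewords as above. Let $T_j$ be $T$ permuted by the permutation of the $j$-th codeword, and use the POVM of Lemma II.1. Fix $W\in\mathcal W$, and let $\Xi_j$ be the output for message $j$. The error probability of this message is at most $\xi_j+\xi_j'$, where
$$\xi_j:=\min\Big\{1,\ 2\operatorname{Tr}\Xi_j(I-T_j)+4\sum_{l<j}\operatorname{Tr}\Xi_jT_l\Big\},\qquad\xi_j':=\min\Big\{1,\ 4\sum_{l>j}\operatorname{Tr}\Xi_jT_l\Big\}.$$
Given the random choices for the messages before $j$, the mean of $\xi_j$ is at most $2\eta+4M\theta\le6\eta$. Given the choices for the messages after $j$, the mean of $\xi_j'$ is at most $4\eta$. The Azuma–Hoeffding inequality, applied once in each order, gives
$$\Pr[p_e(W)>12\eta]\le2e^{-2M\eta^2}\le2N^{-2}.$$
By Lemma II.2 and the union bound, some code has error at most $12\eta$ throughout an $(\eta/n)$-net of $\mathcal W$. Its error is at most $13\eta=\varepsilon$ on all of $\mathcal W$, and $\log M\ge\log(1/\theta)-c$. ∎

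**Theorem IV.2.** Assume $|\mathcal X|\le e^n$ and $d\le e^n$. For every $\mathcal W$, $p$ and $\mathbf t$,
$$R_\varepsilon(\mathcal W,n)\ge\inf_{W\in\mathcal W}\Big[\sum_{a,x}w_a\,p(x)\operatorname{Tr}W(x)f_{t_a}(W(x))-J_n(W(p))\Big]-c.$$

*Proof.* Fix $W$ and let $\rho_a=W(x_a)$. For a suitable $c$, each of the next four inequalities fails with probability at most $\varepsilon/52$.

For any fixed letters, in the state $\Xi$,
$$\tfrac1n\log\Omega_{\mathbf t}\ge A-c,\qquad\tfrac1n\log\Omega_n\le J_n(\hat\rho)+c.$$
The first follows from Lemma III.1 and (a), and the second from Proposition III.3. Over the choice of the letters,
$$J_n(\hat\rho)\le B+J_n(W(p))+c,\qquad A-B\ge\mathbb E(A-B)-c,$$
by Lemma III.4(ii) and (b).

The bracket in the theorem equals $\mathbb E(A-B)-J_n(W(p))$. So the hypothesis of Lemma IV.1 holds with $\gamma$ equal to the infimum minus $4c$. Finally, $d^{-n}\operatorname{Tr}\Omega_{\mathbf t}\le2^n$ by (3), and $\log(|\mathcal X|d^2n)\le4n$. ∎

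### B. Converse

The same functions $f_t$ limit the rate of every code, whatever its codewords and decoder.

**Theorem IV.3.** Let $\mu$ be a unitarily invariant probability measure on the states of $\mathcal H$, and let the outputs $W(x)$, $x\in\mathcal X$, be independent with law $\mu$. Every code of length $n$ with $\mathbb E\,p_e(W)\le\varepsilon$ satisfies
$$\frac1n\log M\le R_\mu+c,\qquad R_\mu:=\max_{1\le t\le n}\int\operatorname{Tr}\rho f_t(\rho)\,d\mu(\rho).$$

*Proof.* Put $\eta:=(1-\varepsilon)/4$. Write $W(x)=U_x\sigma_xU_x^*$, where the $\sigma_x$ have law $\mu$, the $U_x$ are Haar distributed, and all are independent.

Fix a message $j$. Let $x_1,\dots,x_m$ be the distinct letters in its codeword, with multiplicities $t_1,\dots,t_m$. We use (9) with $\rho_a=W(x_a)$, and with the tensor factors ordered as in the codeword. The numbers $A$ and $B$ depend only on the $\sigma_x$. By (b), $A-B\le R_\mu+c$ with probability at least $1-\eta$. Fix such $\sigma_x$, and let $\mathbb E_U$ denote the average over the unitaries.

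Set $b:=\eta^{-1/2}$ and
$$\Theta:=\mathbb E_U\Xi,\qquad\Theta':=\mathbb E_U\big[\Xi\{Z\le n(A+b)\}\big].$$
By (a), $0\le\Theta'\le\Theta$ and $\operatorname{Tr}(\Theta-\Theta')\le\eta$. The unitaries of distinct letters are independent, so
$$\Theta'\le e^{n(A+b)/2}\bigotimes_a\mathcal T\big(z_{t_a}(\sigma_{x_a})^{\otimes t_a}\big).$$
Lemma III.2 then gives
$$d^n\operatorname{Tr}\Theta'^2\le9^ne^{n(A+b)}.\tag{10}$$

By Proposition III.3 and Lemma III.4(i), the projection $Q:=\{\Omega_n\ge e^{n(B-c)}\}$ has probability at least $1-\eta$ in $\Xi$, for every choice of the unitaries. Hence $\operatorname{Tr}\Theta'(I-Q)\le\eta$. The operator $\Theta'$ commutes with every $U^{\otimes n}$, so it belongs to $\mathcal A_n$ and commutes with $Q$. The Cauchy–Schwarz inequality and (10) now yield
$$\begin{aligned}\operatorname{Tr}\Theta\Lambda_j&\le2\eta+\operatorname{Tr}\Theta'Q\Lambda_j\le2\eta+\big(\operatorname{Tr}\Theta'^2\cdot\operatorname{Tr}Q\Lambda_j\big)^{1/2}\\&\le2\eta+\big(e^{n(R_\mu+c)}\,d^{-n}\operatorname{Tr}\Omega_n\Lambda_j\big)^{1/2}.\end{aligned}$$
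Average over the $\sigma_x$ and over $j$. Concavity of the square root and (3) give
$$1-\varepsilon\le3\eta+\big(2^ne^{n(R_\mu+c)}/M\big)^{1/2}.$$
Since $1-\varepsilon=4\eta$, the claim follows. ∎

### C. The worst-case loss

Define
$$u:=\min\{d,\sqrt n\},\qquad s:=\sqrt{n/u}.$$
Then $n=us^2$, and the function in (1) is
$$L(n,d)=\log_+\frac d{\sqrt{us}}.$$
If $n\le d^3$, then $1\le s\le u\le\min\{s^2,d\}$.

**Lemma IV.4.** Let $n\le d^3$ and $\eta:=(1-\varepsilon)/3$. There are a random channel $W$ with $d$ input letters and a set $\mathcal W$ with $\Pr[W\in\mathcal W]\ge1-\eta$ such that:

1. $C(\mathcal W)\ge\log d-\frac12\log s-c$;
2. every code of length $n$ with $\mathbb E\,p_e(W)\le\varepsilon+2\eta$ has rate at most $\frac12\log u+c$.

*Proof.* Let $r:=\lceil s\rceil\le d$. Let $\mu$ be the equal mixture of the law of a Haar-random pure state and the law of a Haar-random normalized projection of rank $r$. Draw $W(1),\dots,W(d)$ independently from $\mu$.

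Let $p$ be uniform. The first term in (2) has mean $\log d-\frac12\log r$ and variance $(\log^2r)/(4d)\le1$. The second satisfies
$$0\le J(W(p))\le d\operatorname{Tr}W(p)^2-1,$$
and the right-hand side has mean at most $1$. By the inequalities of Chebyshev and Markov, the set
$$\mathcal W:=\{W:\chi(W,p)\ge\log d-\tfrac12\log s-c\}$$
has probability at least $1-\eta$ for a suitable $c$. This proves the first claim.

For the second, note that
$$f_t(1)=\log\min\{d,t,n/t\}\le\log\min\{u,n/t\},\qquad f_t(1/r)\le\log_+(t/s^2).$$
If $t\le s^2$, their sum is at most $\log u$. If $t\ge s^2$, it is at most $\log(n/t)+\log(t/s^2)=\log u$. Thus $R_\mu\le\frac12\log u$, and we apply Theorem IV.3 with error level $\varepsilon+2\eta<1$. ∎

In this example, the mixed letters become useful only when they are repeated more than $s^2$ times. From that point on, any gain on the mixed letters is cancelled by the loss on the pure ones. The encoder cannot treat the two kinds differently, because it does not know which letters are which.

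**Theorem IV.5.** For every $\varepsilon\in(0,1)$ there is a constant $c$ such that, whenever $2\le d\le k\le e^n$,
$$|\Gamma_\varepsilon(n,k,d)-L(n,d)|\le c.$$
The bound $\Gamma_\varepsilon\ge L-c$ holds for all $n$ and all $k\ge d$.

*Proof.* *Lower bound.* If $n\le d^3$, take $\mathcal W$ from Lemma IV.4. A code with error at most $\varepsilon$ on $\mathcal W$ has $\mathbb E\,p_e(W)\le\varepsilon+\eta$. Its loss is therefore at least $\log d-\frac12\log(us)-c=L-c$.

If $n>d^3$, then $L=0$. A constant channel has capacity $0$ and admits at most $1/(1-\varepsilon)$ messages, so
$$\Gamma_\varepsilon(n,k,d)\ge\tfrac1n\log(1-\varepsilon).\tag{11}$$

*Upper bound.* We use the multiplicities $s^2=n/u$ and $us=n/s$. We claim that
$$\tfrac12f_{s^2}(y)+\tfrac12f_{us}(y)\ge\log(dy)-L(n,d),\qquad0<y\le1.\tag{12}$$
If $n>d^3$, both multiplicities lie in $[d^2,n/d]$. Both functions then equal $\log_+(dy)$, and (12) holds.

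If $n\le d^3$, then (12) is equivalent to
$$\min\{h_{s^2}(y),u\}\cdot\min\{h_{us}(y),s\}\ge usy^2.$$
For $y\le1/s$, the first factor is at least $1$. The second is at least $usy^2$, because $usy^2\le dy$ and $usy^2\le u/s\le s$.

For $y\ge1/s$, the factors are at least $\min\{uy,s^2y^2\}$ and $\min\{uy,s\}$. The four possible products are
$$u^2y^2,\qquad usy,\qquad us^2y^3,\qquad s^3y^2.$$
They are at least $usy^2$ because, respectively, $u\ge s$, $y\le1$, $sy\ge1$ and $s^2\ge u$. This proves (12).

For $n=1$ the upper bound is trivial, as $C(\mathcal W)\le\log d=L$. For $n\ge2$, split the positions into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, with target block lengths $s^2$ and $us$. Cut a part of size $n'$ with target $t$ into $\lceil n'/t\rceil$ blocks of lengths as equal as possible. These lengths lie in $[t/6,2t]$.

Let $\mathbf t$ list all the block lengths. Since $|f_t-f_{t'}|\le|\log(t/t')|$ and $0\le f_t\le\log n$, inequality (12) gives
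$$\sum_aw_af_{t_a}(y)\ge\log(dy)-L-c.$$
Every state $\sigma$ satisfies $J_n(\sigma)\le\operatorname{Tr}\sigma\log_+(d\sigma)\le J(\sigma)+1$. Theorem IV.2 and (2) therefore yield
$$R_\varepsilon(\mathcal W,n)\ge\inf_{W\in\mathcal W}\chi(W,p)-L-c.$$
Taking the supremum over $p$ completes the proof. ∎

### D. Vanishing loss

Theorem IV.5 does not distinguish a bounded loss from one that tends to zero. The next result makes this distinction.

**Theorem IV.6.** Let $\varepsilon\in(0,1)$, $2\le d_n\le k_n$ and $\log k_n=o(n)$. Then
$$\Gamma_\varepsilon(n,k_n,d_n)\to0\quad\Longleftrightarrow\quad d_n^3/n\to0.$$

*Proof.* We write $d=d_n$.

*Sufficiency.* Assume $d^3/n\to0$. Use $m:=\lceil\sqrt{n/d}\rceil$ blocks of lengths as equal as possible. Then $w_a\le2/m$, $d/m\to0$ and $md^2/n\to0$.

Let $G:=\binom{n+md^2-1}{n}$. This number bounds $\prod_ag_{t_a}$, $g_n$, and the number of types of length $n$ on $m$ symbols. Moreover,
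$$\log G\le md^2\log\big(e+en/(md^2)\big)=o(n).$$
By Jensen's inequality, every state satisfies $\operatorname{Tr}\rho\log^2\rho\le V:=\log^2(e+d)$, and $V/m\to0$. Fix $\delta>0$. All $o(1)$ terms below are uniform in the channel and in $p$.

The first inequality of Lemma III.1 and Chebyshev's inequality show that, in the state $\Xi$, with probability $1-o(1)$,
$$\log\Omega_{\mathbf t}\ge n\Big(\sum_aw_aJ(\rho_a)-\delta\Big)-\log G.\tag{13}$$

In the same state, $\log(d\hat\rho)^{\otimes n}$ has mean $nJ(\hat\rho)$ and variance at most $nV$. Hence $E:=\{(d\hat\rho)^{\otimes n}\le e^{n(J(\hat\rho)+\delta)}\}$ has probability $1-o(1)$. Under $n$ independent draws from $(w_a)$, the most likely type is $\mathbf t$, so the permutation average of $\Xi$ is at most $G\hat\rho^{\otimes n}$. With (3), this gives
$$\operatorname{Tr}\Xi E\{\Omega_n>v\}\le G^2e^{n(J(\hat\rho)+\delta)}/v.$$
Thus, with probability $1-o(1)$,
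$$\log\Omega_n\le n(J(\hat\rho)+2\delta)+2\log G.\tag{14}$$

Now let $\rho_a=W(x_a)$ be random, and put $\bar\rho:=W(p)$. With $D$ denoting the relative entropy,
$$\sum_aw_aJ(\rho_a)-J(\hat\rho)=\sum_aw_aD(\rho_a\|\bar\rho)-D(\hat\rho\|\bar\rho).$$
The sum on the right has mean $\chi(W,p)$. Its variance is at most $2V/m$, since $0\le D(\rho_a\|\bar\rho)\le-\operatorname{Tr}\rho_a\log\bar\rho$. For the last term, independence and $\rho_a^2\le\rho_a$ give
$$\mathbb ED(\hat\rho\|\bar\rho)\le\mathbb E\operatorname{Tr}\hat\rho^2\bar\rho^{-1}-1\le d\sum_aw_a^2\le2d/m,$$
with the inverse taken on the support. So $\sum_aw_aJ(\rho_a)-J(\hat\rho)\ge\chi(W,p)-\delta$ with probability $1-o(1)$.

By (13) and (14), Lemma IV.1 applies for large $n$ with $\gamma=\inf_W\chi(W,p)-5\delta$. The terms subtracted in that lemma are $o(n)$, since $d^{-n}\operatorname{Tr}\Omega_{\mathbf t}\le G$. As $\delta$ is arbitrary, this and (11) prove $\Gamma_\varepsilon\to0$.

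*Necessity.* Suppose that $n\le Kd^3$ along a subsequence, for some constant $K\ge1$. Fix $0<\vartheta<1/K$, and put $n':=\lceil\vartheta n+n^{2/3}\rceil$ and $d':=d-1$. For large $n$ in the subsequence, $n'\le d'^3$. Take $\mathcal W$, the random channel, and $u,s$ from Lemma IV.4 for $(n',d')$.

Follow each channel by an erasure that keeps the output with probability $\vartheta$. The resulting compound channel has output dimension $d$ and capacity $\vartheta C(\mathcal W)$.

Consider a code of length $n$ for it, with error at most $\varepsilon$. Averaged over the random channel, the error is at most $\varepsilon+\eta$. With probability $1-o(1)$, at most $n'$ outputs survive. Hence, for some erasure pattern with at most $n'$ survivors, the conditional averaged error is at most $\varepsilon+2\eta$. Restrict the codewords to the surviving positions and pad them to length $n'$. Lemma IV.4 then gives $\log M\le n'(\frac12\log u+c)$. Consequently,
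$$\Gamma_\varepsilon(n,k_n,d)\ge\vartheta\big(L(n',d')-c\big)-o(1)\ge\vartheta\Big(\tfrac14\log\frac1{\vartheta K}-c\Big)-o(1).$$
The constant $c$ does not depend on $\vartheta$. For small enough $\vartheta$, the right-hand side has a positive limit. ∎

**Remark IV.7.** The example in Lemma IV.4 needs two different ranks. Suppose that all outputs are normalized projections of one rank $r$, and that $|\mathcal X|,d\le e^n$. If $r\le u$, then $f_{ru}(1/r)\ge\log(u/r)$, and Theorem IV.2 bounds the loss by $\log(d/u)+c$. If $r>u$, the same bound holds because $C(\mathcal W)\le\log(d/r)$. For such channels the loss is already bounded at $n=d^2$.

**Remark IV.8.** Some upper bound on $k$ is necessary in Theorems IV.5 and IV.6. A code with error at most $\varepsilon$ has at most $d^n/(1-\varepsilon)$ messages, and so uses at most $\ell:=nd^n/(1-\varepsilon)$ letters. Consider all channels that agree with $x\mapsto|x\bmod d\rangle\langle x\bmod d|$ except on at most $\ell$ letters, which are sent to $I/d$. For fixed $n$ and $d$, the capacity of this family tends to $\log d$ as $k\to\infty$. Yet no length-$n$ code for it with error at most $\varepsilon$ has more than $1/(1-\varepsilon)$ messages.
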